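# The Measurement Complexity of Discovering Symmetry in Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous symmetries of a model form the nullspace of an operator built from the Lie derivative. For a polynomial in $n$ variables and the candidate group $\mathrm{GL}(n)$, the usual computation of this nullspace reads $n^2$ gradients, or $n^3$ numbers. We determine how far this count can be lowered by randomized methods that take arbitrary exact linear measurements of the polynomial. For every fixed degree $d\ge3$ we prove three things.

1. **Detecting** whether a continuous symmetry exists, or finding the dimension of the symmetry group, takes $\Theta(n^{8/3})$ adaptive measurements.
2. **Recovering** $s$ independent generators takes $\Theta(\min\{n^{8/3}+sn^2,\ n^3\})$ adaptive measurements.
3. **Without adaptivity**, each of these tasks takes $\Theta(n^3)$ measurements.

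The upper bounds hold for every group of affine candidates, and they lose at most a factor $\log^{2/3}n$ when the degree is unbounded. The lower bounds already hold for cubic forms. They come from a family of cubics that have a continuous linear symmetry exactly when a prescribed matrix of order $\Theta(n^{4/3})$ is singular.

## 1 Introduction

A trained model may have symmetries that nobody built into it. Finding them exposes redundant variables and indicates where the model might extrapolate. Otto, Zolman, Kutz, and Brunton (2023) place this problem in a general linear-algebraic framework. Given a model $F$ and a Lie group $G$ of candidate transformations, the generators of the symmetries of $F$ form the nullspace of
$$L_F:\xi\mapsto\mathcal L_\xi F,$$
where $\mathcal L_\xi$ is the Lie derivative.

The framework turns discovery into a matrix computation, but the matrix must first be extracted from the model. For a scalar polynomial on $\mathbb R^n$, one gradient supplies one row. When $G=\mathrm{GL}(n)$, the nullspace is determined by $n^2$ random rows, which require $n^3$ numbers. By comparison, a single generator has only $n^2$ entries. Otto et al. identify the cost of these operators as a limitation and propose sketching and Krylov methods as remedies.

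We ask how much information about the model is needed by any method. We distinguish three tasks.

- **Task 1. Detect.** Decide whether $L_F$ has a nonzero nullspace.
- **Task 2. Count.** Find the dimension of the nullspace.
- **Task 3. Recover.** Given $s\ge1$, return $s$ linearly independent elements of the nullspace, or a basis if its dimension is less than $s$.

Task 2 evaluates $\operatorname{rank}L_F$, which is the quantity that Otto et al. relax to a nuclear norm in order to promote symmetry.

We allow a method to measure any linear functional of $F$. This includes values, derivatives, integrals against test functions, and entries of $L_F$ in any bases. *For polynomials of fixed degree $d\ge3$ and $G=\mathrm{GL}(n)$, we show that the optimal number of adaptive measurements for Tasks 1 and 2 has order $n^{8/3}$.* For the worst linear candidate group of dimension at most $q$, where $n\le q\le n^2$, the optimal order is $q^{2/3}n^{4/3}$. The usual computation reads $qn$ numbers.

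*We also show that the usual computation is optimal, up to a constant, under each of three restrictions.* The first is that the measurements are chosen in advance. The second is that a full basis is required. Both conclusions hold for $\mathrm{GL}(n)$. The third is that only gradients can be evaluated, and here the conclusion holds for a suitably chosen linear candidate group.

## 2 Executive summary

For $G=\mathrm{GL}(n)$ and fixed $d\ge3$, the worst-case numbers of exact linear measurements are as follows.

| Task | Nonadaptive | Adaptive |
|---|---|---|
| Detect or count | $\Theta(n^3)$ | $\Theta(n^{8/3})$ |
| Recover $s$ generators | $\Theta(n^3)$ | $\Theta(\min\{n^{8/3}+sn^2,\ n^3\})$ |

### 2.1 Saving measurements

We index the rows of $L_F$ by monomials. After a random change of coordinates, the pivot monomials form a set that is closed under lowering the index of a variable. This forces the corresponding rows to share most of their data.

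If we set aside the first $p$ columns of the unknown generator, the rest of all these rows can be read with $O(n^3/p)$ measurements. The $pn$ unknowns set aside enter through a Schur complement, which costs $O(p^2n^2)$ more. The two costs balance at $p=n^{1/3}$.

### 2.2 Limiting the savings

We construct a cubic whose coefficients contain an arbitrary square matrix of order proportional to $pn$. Its symmetries correspond to null vectors of that matrix. The construction needs about $p^3$ auxiliary variables, so $p$ can again be of order $n^{1/3}$. Deciding whether the matrix is singular requires a constant fraction of as many measurements as it has entries.

## 3 Related work

### 3.1 Discovering symmetry

Kayal (2012) computes the Lie algebra of a polynomial from its derivatives at random points. Related nullspace methods were developed for manifolds by Cahill, Mixon, and Parshall (2023) and for neural networks by Moskalev et al. (2022). Otto et al. (2023) unify such methods through the Lie derivative. The recent algorithm of Biaggi et al. (2026) for parametrized varieties also uses $n^2$ random points.

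The closest lower bound known to us is Lemma 4 of Cahill et al. It says that the rows collected at the sample points must number at least the codimension of the symmetry algebra. That bound concerns one way of using the data. Ours apply to every way of choosing and processing linear measurements. We know of no earlier $o(n^3)$ bound that holds for all polynomials of a fixed degree $d\ge3$, and no earlier general lower bound above order $n^2$.

Statistical versions of discovery, in which the learner is given a data set, are studied by Ennes and Tinarrage (2023) and Soleymani et al. (2026), among others.

### 3.2 Querying matrices

Quadratic lower bounds for testing singularity are classical in communication complexity (Chu and Schnitger, 1991). Related bounds are known for matrix-vector queries (Braverman et al., 2020; Sun et al., 2021) and for vector-matrix-vector queries (Rashtchian, Woodruff, and Zhu, 2020).

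We need a version for arbitrary adaptive measurements over the reals, with additional unknown parameters, and we prove it as Lemma 6. Its proof uses the Gauss map of the determinant, which also underlies the work of Mignon and Ressayre (2004). Our nonadaptive bound uses the standard indexing argument from one-way communication. Our gradient bound uses the usual parameter count for generic tensor rank.

### 3.3 Eliminating monomials

The closure property of pivot monomials is Galligo's theorem on generic initial ideals (Galligo, 1974). Scanning monomials in order while skipping those excluded by a closure property goes back to Möller and Buchberger (1982). We combine these ideas with an elimination that reads only part of most rows.

## 4 Lie derivatives and measurements

Let $\mathcal P_d$ be the space of real polynomials on $\mathbb R^n$ with degree at most $d$. Let $G$ be a known Lie group of affine transformations, with Lie algebra $\mathfrak g$. We identify $\xi\in\mathfrak g$ with its affine vector field, so that
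$$\mathcal L_\xi F(x)=\nabla F(x)\cdot\xi(x),\qquad \mathfrak{sym}_G(F)=\{\xi\in\mathfrak g:\mathcal L_\xi F=0\}.$$
The latter is the Lie algebra of the subgroup that leaves $F$ invariant (Otto et al., 2023, Section 5).

**Definition 1.** A **measurement** returns the exact value $\lambda(F)$ of a linear functional $\lambda$ on $\mathcal P_d$. A **method** chooses each functional, and finally its output, as a Borel function of a random seed and the earlier answers. It is **nonadaptive** if the functionals depend only on the seed. Its cost is the largest number of measurements that it can take. It **solves** a task if it is correct with probability at least $2/3$ on every input.

Arithmetic is not charged. Our baseline is the following known fact. It is the sampling argument of Kayal (2012) and of Otto et al. (2023, Section 9.2), applied to the range of $L_F$.

**Proposition 2.** *The gradients of $F$ at $\dim G$ independent Gaussian points almost surely determine $\mathfrak{sym}_G(F)$. Hence $n\dim G$ nonadaptive measurements solve all three tasks.*

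*Proof.* Consider the polynomials in the range of $L_F$ that vanish at the points drawn so far. If one of them is nonzero, it almost surely does not vanish at the next point. After $\dim G$ points, only the zero polynomial is left. ∎

## 5 Discovering symmetry by partial elimination

Our first main result improves on Proposition 2 for large candidate groups.

**Theorem 3.** *Let $G$ be a Lie group of affine transformations of $\mathbb R^n$. Let $d\ge1$, let $\max\{n,\dim G\}\le q\le n^2+n$, and put $\delta=\min\{d,\,1+\log_2q\}$. There is an adaptive method that, for every $F\in\mathcal P_d$, returns $\dim\mathfrak{sym}_G(F)$ with probability one after at most*
$$\boxed{C\,(\delta q)^{2/3}\,n^{4/3}}$$
*measurements, where $C$ is an absolute constant. It can then list a basis of $\mathfrak{sym}_G(F)$ at a cost of at most $q$ measurements per element.*

We describe the method here and verify it in Appendix A.

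### 5.1 Choosing coordinates

Add a homogenizing variable. Then $F$ is a form of degree $d$ in $\bar n=n+1$ variables, and $\mathfrak g$ is a space of $\bar n\times\bar n$ matrices. Next change coordinates by a matrix with independent Gaussian entries, and conjugate $\mathfrak g$ accordingly. Linear functionals of the new form are linear functionals of the original polynomial.

Write $[m]P$ for the coefficient of a monomial $m$ in a form $P$. The row of $L_F$ indexed by $m$ is
$$\rho_m(\xi)=[m]\mathcal L_\xi F=\sum_{j:\ x_j\mid m}\ \sum_{i=1}^{\bar n}\xi_{ij}\,[m/x_j]\,\partial_iF. \tag{1}$$

Order the monomials lexicographically, with $x_1>\dots>x_{\bar n}$. Let $\mathcal N$ be the set of leading monomials of nonzero elements in the range of $L_F$. Equivalently, $m\in\mathcal N$ when $\rho_m$ is outside the span of the rows indexed by larger monomials. Thus $|\mathcal N|=\operatorname{rank}L_F\le q$.

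A **parent** of $m$ is a monomial $x_im/x_j$ with $x_j\mid m$ and $i<j$. We use the following form of Galligo's theorem (Eisenbud, 1995, Theorems 15.18, 15.20, and 15.23).

> For a fixed space of real forms of degree $d$, and for every linear change of coordinates outside a proper algebraic subset, the set of leading monomials contains all parents of each of its members.

Hence $\mathcal N$ almost surely has this property. Call a monomial **eligible** if all its parents lie in $\mathcal N$. Every member of $\mathcal N$ is eligible.

**Lemma 4.** *There are at most $1+\delta q$ eligible monomials. For each integer $p\ge1$, the set*
$$\mathcal S_p=\{m/x_j:\ m\text{ is eligible},\ x_j\mid m,\ j>p\}$$
*has at most $\delta q/p$ elements.* The proof is in Appendix A.

### 5.2 Eliminating rows

Fix $p\ge1$. Let $\mathfrak a$ be the subspace of matrices in $\mathfrak g$ whose columns with index at most $p$ vanish. Choose a complement $\mathfrak b$ of $\mathfrak a$ in $\mathfrak g$, so that $\dim\mathfrak b\le p\bar n$.

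For a functional $\lambda$ on forms, write $\tilde\lambda=\lambda\circ L_F$. When $\lambda$ and $\xi$ are known, $\tilde\lambda(\xi)$ is one measurement of $F$.

The method keeps two lists $\Lambda_1,\Lambda_2$ of functionals, both initially empty. It also keeps the subspace
$$\mathfrak k=\{\xi\in\mathfrak b:\tilde\lambda(\xi)=0\text{ for all }\lambda\in\Lambda_2\}.$$
It scans the monomials in decreasing order and skips any that has an unaccepted parent. Each remaining monomial $m$ is treated as follows.

1. Obtain $\rho_m|_{\mathfrak a}$ from (1), measuring only coefficients that have not been measured before. If it lies outside the span of $\{\tilde\lambda|_{\mathfrak a}:\lambda\in\Lambda_1\}$, accept $m$, append $[m]$ to $\Lambda_1$, and go to the next monomial.
2. Otherwise, subtract a combination of $\Lambda_1$ from $[m]$ to obtain $\lambda$ with $\tilde\lambda|_{\mathfrak a}=0$. Measure $\tilde\lambda(\xi)$ at a fresh Gaussian element $\xi\in\mathfrak k$. If the answer is zero, go to the next monomial.
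3. Otherwise, accept $m$, measure $\tilde\lambda$ on a basis of $\mathfrak b$, append $\lambda$ to $\Lambda_2$, and update $\mathfrak k$.

The output is $\dim G-|\Lambda_1|-|\Lambda_2|$.

**Remark (Equivariant maps and dynamical systems).** Let $f$ be a vector-valued polynomial, with Lie algebra representations $\phi$ and $\psi$ on its domain and codomain. Then $\xi$ generates an equivariance of $f$ exactly when the linear vector field $(-\phi(\xi)x,\ \psi(\xi)^Ty)$ annihilates the scalar polynomial $y^Tf(x)$. So Theorem 3 applies, with $n$ the sum of the two dimensions. This covers the linear symmetries of polynomial dynamical systems.

## 6 Encoding a linear system in a cubic

All of our lower bounds use one construction. Choose positive integers $p,t,k$, matrices $B_1,\dots,B_t\in\mathbb R^{k\times k}$, and a subspace $\mathcal K\subset\mathbb R^{p\times t}$ with basis $K_1,\dots,K_\ell$. Put
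$$B(b)=\sum_jb_jB_j,\qquad K(z)=\sum_iz_iK_i.$$

The variables come in eight **passive** blocks,
$$a\in\mathbb R^p,\quad b,b'\in\mathbb R^t,\quad c,c'\in\mathbb R^k,\quad u,u'\in\mathbb R,\quad \zeta\in\mathbb R^\ell,$$
and four **active** blocks, $y,w\in\mathbb R^k$ and $z,z'\in\mathbb R^\ell$. Define
$$\begin{aligned}F_0={}&c^TB(b)y+a^TK(z)b+u\,\zeta^Tz+u\,c^Tw\\ &+c'^TB(b')y+a^TK(z')b'+u'\zeta^Tz'+u'c'^Tw.\end{aligned} \tag{2}$$
The first two terms encode a linear system. The other six remove unwanted symmetries.

For each passive coordinate $x$, introduce four new variables $e_1,\dots,e_4$ and add
$$x(e_1e_2+e_3e_4)+e_1^3+e_2^3+e_3^3+e_4^3 \tag{3}$$
to $F_0$. The number of variables is now
$$5p+10t+12k+7\ell+10. \tag{4}$$
If $n$ is larger than this, add the cube of each unused variable. Call the resulting cubic form $F_B$. It depends affinely on $B$.

For $X\in\mathbb R^{k\times p}$ and $Z\in\mathbb R^{\ell\times k}$, let $\xi(X,Z)$ be the vector field
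$$\dot y=Xa,\qquad \dot z=Zc,\qquad \dot z'=Zc',\qquad \dot w=-Z^T\zeta,$$
with all other components zero. These fields form a space $\mathfrak h$ of dimension $(p+\ell)k$. The product of any two of their matrices is zero, so $I+\mathfrak h$ is an abelian group of shears.

Let $x_1,\dots,x_p$ be the columns of $X$. For $1\le r\le k$, let $Y_r(X)$ be the $p\times t$ matrix whose $(i,j)$ entry is $(B_jx_i)_r$. Write $Z_r$ for the $r$th column of $Z$.

**Proposition 5.** *The field $\xi(X,Z)$ is a symmetry of $F_B$ if and only if*
$$Y_r(X)=-K(Z_r),\qquad r=1,\dots,k. \tag{5}$$
*If $\bigcap_j\ker B_j=0$, then $\mathfrak{sym}_{\mathrm{GL}(n)}(F_B)$ has no other elements.* The proof is in Appendix B.

Thus $X$ extends to a symmetry exactly when every $Y_r(X)$ lies in $\mathcal K$.

Now take $t=p^2$, and let the matrices $B_{jl}$, for $1\le j,l\le p$, be the blocks of an arbitrary matrix $\Gamma\in\mathbb R^{pk\times pk}$. Set
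$$\mathcal K=\Big\{Y:\ \sum_{i=1}^pY_{i,(j,i)}=0\ \text{ for }j=1,\dots,p\Big\},\qquad \ell=p^3-p.$$
The condition on $X$ becomes $\sum_iB_{ji}x_i=0$ for every $j$. This says that the stacked columns of $X$ form a null vector of $\Gamma$. If $\Gamma$ is invertible, its blocks have no common nonzero null vector. Therefore, whenever $\mathfrak h\subset\mathfrak g\subset\mathfrak{gl}(n)$,
$$\boxed{\mathfrak{sym}_G(F_B)\ne0\iff\det\Gamma=0.} \tag{6}$$

## 7 Limits on discovering symmetry

The following lemma converts (6) into lower bounds.

**Lemma 6.** *Let $N\ge3$ and $h=\lfloor N/3\rfloor$. Consider a randomized adaptive method that takes linear measurements of $(\Gamma,\eta)\in\mathbb R^{N\times N}\oplus\mathbb R^L$, where $L\ge0$. Suppose that on every run, within the span of its measurements, the functionals depending only on $\Gamma$ form a subspace of dimension at most $h^2$. Then there is no $\pi>1/2$ such that the method decides whether $\det\Gamma=0$ with success probability at least $\pi$ on every input.* The proof is in Appendix C.

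In the rest of this section, $c>0$ is an absolute constant and $n$ exceeds an absolute constant.

### 7.1 Unrestricted methods

**Theorem 7.** *For every $n\le q\le n^2$ there is an abelian group $H\subset\mathrm{GL}(n)$ with $\dim H\le q$ and the following property. For every candidate group $G$ with $H\subset G\subset\mathrm{GL}(n)$, a method that solves Task 1 on cubic forms has cost at least*
$$\boxed{c\,q^{2/3}n^{4/3}.}$$
*In particular, the cost for $G=\mathrm{GL}(n)$ is at least $cn^{8/3}$.*

*Proof.* Use (6) with $H=I+\mathfrak h$ and
$$k=\lfloor n/50\rfloor,\qquad p=\max\{1,\lfloor(q/(50n))^{1/3}\rfloor\}.$$
Since $p^3\le n/50$, the count (4) is at most $22p^3+12k+10\le n$. Also $\dim H=p^3k\le q$.

A measurement of $F_B$ is a known constant plus a linear measurement of $\Gamma$. By Lemma 6 with $L=0$, the cost exceeds $\lfloor pk/3\rfloor^2\ge cq^{2/3}n^{4/3}$. ∎

For fixed $d\ge3$, this matches Theorem 3 in both $n$ and $q$.

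### 7.2 When the nullspace method is optimal

The method of Section 5 saves measurements by returning few generators, by adapting, and by measuring functionals other than gradient entries. Each of these features is needed in the worst case.

**Theorem 8.** *The following bounds hold on cubic forms in $n$ variables.*

*(i) For $G=\mathrm{GL}(n)$, every method that solves Task 3 has cost at least $c\min\{s,n\}\,n^2$.*

*(ii) For $G=\mathrm{GL}(n)$, every nonadaptive method that solves Task 1 has cost at least $cn^3$.*

*(iii) There is an abelian group $G\subset\mathrm{GL}(n)$ for which every adaptive method that solves Task 1 using only gradient evaluations needs at least $cn^2$ of them.*

The proof is in Appendix D. A solution of Task 2 or Task 3 also solves Task 1. Hence Proposition 2 and Theorems 3, 7, and 8 establish every entry of the table in Section 2.

## 8 Conclusion

For polynomials of fixed degree at least three and the candidate group $\mathrm{GL}(n)$, sampling the Lie derivative at random points is an optimal way to recover the whole symmetry algebra. It is also an optimal nonadaptive way to detect a symmetry. Adaptive measurements lower the cost of detecting and counting by a factor of order $n^{1/3}$, and no method lowers it further.

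These results count exact measurements. They give no guarantee on running time or on stability under noise. The asymmetric models used in Theorem 7 may be very close to symmetric ones, so a promised spectral gap could make detection cheaper.

Two questions remain open here. First, our lower bounds use shears and do not apply to $\mathrm{SO}(n)$ or $\mathrm{SE}(n)$, although Theorem 3 does. We do not know the optimal exponent for those groups. Second, Steps 2 and 3 of our method measure dense combinations of coefficients. Theorem 8(iii) shows that gradients cannot replace them for every candidate group. For $\mathrm{GL}(n)$ itself, we have shown only that detection takes between order $n^{5/3}$ and order $n^2$ gradient evaluations.

## Appendix A. Proof of Theorem 3

**Proof of Lemma 4.** Suppose that $m\in\mathcal N$ involves $r$ distinct variables other than $x_1$. Choose a subset of them, and replace one copy of each chosen variable by $x_1$. This produces $2^r$ distinct members of $\mathcal N$, so $r\le\log_2q$. Since $m$ has degree $d$, it involves at most $\delta$ distinct variables. Consequently the set
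$$\mathcal E=\{(m,i):m\in\mathcal N,\ x_i\mid m\}$$
has at most $\delta q$ elements.

An eligible monomial $m\ne x_1^d$ is divisible by some $x_j$ with $j\ge2$. It is determined by the pair $(x_{j-1}m/x_j,\ j-1)\in\mathcal E$. This proves the first bound.

If $\mu\in\mathcal S_p$ and $i\le p$, then $x_i\mu$ is a parent of an eligible monomial and so lies in $\mathcal N$. The map $(\mu,i)\mapsto(x_i\mu,i)$ is an injection into $\mathcal E$. Hence $p|\mathcal S_p|\le\delta q$. ∎

**Correctness.** We claim that, almost surely, the following statements hold after each monomial is scanned.

(a) The accepted monomials are exactly the scanned members of $\mathcal N$.

(b) The functionals $\tilde\lambda$, for $\lambda\in\Lambda_1\cup\Lambda_2$, form a basis for the span of the scanned rows.

(c) For $\lambda\in\Lambda_1$, the restrictions $\tilde\lambda|_{\mathfrak a}$ are known and linearly independent.

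(d) For $\lambda\in\Lambda_2$, the functional $\tilde\lambda$ vanishes on $\mathfrak a$ and is known on $\mathfrak b$.

Assume that they hold just before $m$. Parents precede $m$ in the scan, so $m$ is skipped exactly when it is ineligible. In that case $m\notin\mathcal N$, and its row is already in the span.

If Step 1 accepts $m$, then (c) and (d) show that $\rho_m$ is independent of the earlier rows. All four statements persist.

Now suppose that Step 2 is reached. The row $\rho_m$ belongs to the earlier span if and only if $\tilde\lambda$ does. Suppose $\tilde\lambda$ is expanded in the basis (b). Restricting to $\mathfrak a$ shows that the coefficients belonging to $\Lambda_1$ vanish. Thus $\rho_m$ belongs to the earlier span if and only if $\tilde\lambda|_{\mathfrak k}=0$. The Gaussian test decides this correctly with probability one. When the row is independent, Step 3 restores (a)–(d). There are finitely many tests, so the claim follows.

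At the end of the scan, (b) gives $\operatorname{rank}L_F=|\Lambda_1|+|\Lambda_2|$.

**Cost.** By (1), Step 1 measures only coefficients $[\mu]\partial_iF$ with $\mu\in\mathcal S_p$. Step 2 takes at most one measurement per eligible monomial. Step 3 lowers $\dim\mathfrak k$, so it occurs at most $\dim\mathfrak b$ times. By Lemma 4, the total is at most
$$\frac{\bar n\,\delta q}{p}+(1+\delta q)+(p\bar n)^2.$$
Take $p=\lceil(\delta q/n)^{1/3}\rceil$. Since $\delta q\ge n$ and $\delta q=O(n^4)$, each term is $O((\delta q)^{2/3}n^{4/3})$. On the null event where a random choice fails, we stop the method at this budget.

**Generators.** By (b) and (d), the symmetries are exactly the sums $\xi+\eta$ with $\xi\in\mathfrak k$, $\eta\in\mathfrak a$, and
$$\tilde\lambda(\eta)=-\tilde\lambda(\xi)\qquad\text{for all }\lambda\in\Lambda_1.$$
The solutions with $\xi=0$ are already known. For each basis vector $\xi$ of $\mathfrak k$, measure the right-hand sides, of which there are at most $q$. By (c), the system can then be solved for $\eta$. These solutions, together with a basis of those having $\xi=0$, form a basis of $\mathfrak{sym}_G(F)$. ∎

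## Appendix B. Proof of Proposition 5

Differentiate $F_B$ along $\xi(X,Z)$. The terms containing $u$ cancel, as do those containing $u'$. What remains is
$$\sum_{r=1}^kc_r\,a^T\big(Y_r(X)+K(Z_r)\big)b\ +\ \sum_{r=1}^kc'_r\,a^T\big(Y_r(X)+K(Z_r)\big)b'.$$
This vanishes exactly when (5) holds.

Now assume that $\bigcap_j\ker B_j=0$, and let $\xi\in\mathfrak{gl}(n)$ satisfy $\mathcal L_\xi F_B=0$. For a coordinate $v$, write $\dot v$ for the corresponding component of $\xi$, which is a linear form.

**The passive and auxiliary variables are fixed.** Choose a passive coordinate $x$, and grade polynomials by their degree in its four auxiliary variables $e_i$. Put $Q=e_1e_2+e_3e_4$. Split each component as $\dot v=\dot v^{(1)}+\dot v^{(0)}$ according to this grading.

The only partial derivatives of $F_B$ that involve these four variables are
$$\partial_xF_B=Q+\partial_xF_0,\qquad \partial_{e_i}F_B=3e_i^2+x\,\partial_{e_i}Q.$$
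The degree-three part of $\mathcal L_\xi F_B=0$ is therefore
$$\dot x^{(1)}Q+3\sum_i\dot e_i^{(1)}e_i^2=0.$$
The four squarefree cubic monomials give $\dot x^{(1)}=0$. The monomials $e_je_i^2$ then give $\dot e_i^{(1)}=0$.

The degree-two part now reads
$$\dot x^{(0)}Q+3\sum_i\dot e_i^{(0)}e_i^2=0.$$
Hence $\dot x=\dot e_1=\dots=\dot e_4=0$. If $e$ is a padding variable, the terms divisible by $e^2$ give $\dot e=0$.

**Each active component depends on one passive block.** We are left with
$$\begin{aligned}0={}&c^TB(b)\dot y+a^TK(\dot z)b+u\,\zeta^T\dot z+u\,c^T\dot w\\ &+c'^TB(b')\dot y+a^TK(\dot z')b'+u'\zeta^T\dot z'+u'c'^T\dot w.\end{aligned} \tag{7}$$
Each term displays two passive blocks. These eight pairs are the edges of the cycle
$$a-b-c-u-\zeta-u'-c'-b'-a.$$

Fix an edge. Let $v$ be any coordinate outside its two blocks and their two neighbors on the cycle. Set every variable to zero except $v$ and the two blocks of the edge. Only the term belonging to that edge survives in (7), so its coefficient of $v$ must vanish.

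For the edge $bc$, this says that $c^TB(b)\,\partial_v\dot y=0$ for all $b$ and $c$. Our assumption on $B$ gives $\partial_v\dot y=0$, and the edge $b'c'$ is identical. For the other six edges, the corresponding conclusion follows from the independence of the $K_i$ or the nondegeneracy of the dot product.

Each active block appears on two edges. Intersecting the two restrictions gives the following.

| Component | Edges | Blocks on which it can depend |
|---|---|---|
| $\dot y$ | $bc,\ b'c'$ | $\{a,b,c,u\}\cap\{a,b',c',u'\}=\{a\}$ |
| $\dot z$ | $ab,\ u\zeta$ | $\{b',a,b,c\}\cap\{c,u,\zeta,u'\}=\{c\}$ |
| $\dot z'$ | $ab',\ u'\zeta$ | $\{b,a,b',c'\}\cap\{c',u',\zeta,u\}=\{c'\}$ |
| $\dot w$ | $cu,\ c'u'$ | $\{b,c,u,\zeta\}\cap\{b',c',u',\zeta\}=\{\zeta\}$ |

Thus $\dot y=Xa$, $\dot z=Zc$, $\dot z'=Z'c'$, and $\dot w=S\zeta$ for some matrices $X,Z,Z',S$. The terms of (7) containing $u$ give $S=-Z^T$. Those containing $u'$ give $S=-Z'^T$. Hence $\xi=\xi(X,Z)$. ∎

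## Appendix C. Proof of Lemma 6

We show that the affine space of inputs consistent with the answers almost always meets the singular inputs transversally. It follows that the method cannot separate singular inputs from nearly singular ones.

### C.1 Slicing the determinant

Give $\mathbb E=\mathbb R^{N\times N}\oplus\mathbb R^L$ its Euclidean structure, and identify functionals with vectors. Let $\mathbb M$ denote the first summand, and put $f(\Gamma,\eta)=\det\Gamma$.

At a point $\omega=(\Gamma,\eta)$ with $\operatorname{rank}\Gamma=N-1$, choose unit vectors $u,v$ with $\Gamma^Tu=0$ and $\Gamma v=0$. Then $\nabla f$ is a nonzero multiple of $uv^T$. Define
$$T_\omega=\{xv^T+uy^T:x,y\in\mathbb R^N\}\subset\mathbb M,\qquad \dim T_\omega=2N-1.$$

Let $A\subset\mathbb E$ be an affine subspace with normal space $\Lambda$, and let $\nabla_A$ denote the gradient along $A$. The set
$$\mathcal Y_A=\{\omega\in A:f(\omega)=0,\ \nabla_Af(\omega)\ne0\}$$
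is a smooth semialgebraic hypersurface in $A$, possibly empty. Its points satisfy $\operatorname{rank}\Gamma=N-1$ and $uv^T\notin\Lambda$. Let $\sigma_A$ be its surface measure divided by $|\nabla_Af|$.

We use two consequences of the coarea formula. First, let $\lambda\perp\Lambda$ be a unit vector, and put $A_t=\{\omega\in A:\langle\lambda,\omega\rangle=t\}$. The gradient of $\langle\lambda,\cdot\rangle$ along $\mathcal Y_A$ has length $|\nabla_{A_t}f|/|\nabla_Af|$. Therefore
$$\int_{\mathbb R}\sigma_{A_t}\,dt=\sigma_A\big|_{\{uv^T\notin\Lambda+\mathbb R\lambda\}}. \tag{8}$$

Second, for continuous $\varphi\ge0$,
$$\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_{A\cap\{0<f<\varepsilon\}}\varphi\,d\mathrm{vol}_A\ \ge\ \int\varphi\,d\sigma_A. \tag{9}$$
Indeed, the left side converges to the right side when $\varphi|_A$ has compact support in $\{\nabla_Af\ne0\}$. The general case follows by approximation from below.

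**Lemma 9.** *Suppose that $\dim(\Lambda\cap\mathbb M)\le h^2$, and write $\tau(\omega)=\dim(\Lambda\cap T_\omega)$. Fix $\lambda\in\mathbb E$. For $\sigma_A$-almost every $\omega$:*

*(i) $\tau(\omega)\ne2h$;*

*(ii) if $\tau(\omega)<2h$, then $uv^T\notin\Lambda+\mathbb R\lambda$.*

*Proof.* Both exceptional sets are semialgebraic. If one has positive measure, it contains a nonempty open subset $O$ of $\mathcal Y_A$. After shrinking $O$, we may choose $u$ and $v$ smoothly on it.

Differentiating their defining equations gives
$$\Gamma\dot v=-\dot\Gamma v,\qquad \Gamma^T\dot u=-\dot\Gamma^Tu,\qquad \dot v\perp v,\qquad \dot u\perp u.$$
So $(\dot u,\dot v)=0$ exactly when $\dot\Gamma\perp T_\omega$. The tangent space of $O$ is $(\Lambda+\mathbb R\,uv^T)^\perp$, and the differential of $\omega\mapsto(u,v)$ has kernel $(\Lambda+T_\omega)^\perp$. Its rank is therefore
$$2N-2-\tau(\omega). \tag{10}$$

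For (i), suppose that $\tau=2h$ on $O$. Each of $u$ and $v$ takes values in a sphere of dimension $N-1$. By (10), each has rank at least $N-1-2h\ge h-1$ throughout $O$. For either map, the preimage of a linear subspace of dimension at most $h-1$ is thus closed and nowhere dense. We can therefore choose $\omega_1,\dots,\omega_h\in O$ in succession so that the $u_i$ are independent and the $v_i$ are independent.

The sum of the spaces $T_{\omega_i}$ then has dimension $2hN-h^2$. Their dimensions add up to $2hN-h$. Hence the summation map from their direct sum has a kernel of dimension $h^2-h$. Restricting this map to $\bigoplus_i(\Lambda\cap T_{\omega_i})$ gives
$$\dim(\Lambda\cap\mathbb M)\ge2h^2-(h^2-h)>h^2,$$
a contradiction.

For (ii), suppose that $\tau<2h$ and $uv^T\in\Lambda+\mathbb R\lambda$ throughout $O$. Then every derivative $\dot uv^T+u\dot v^T$ lies in $(\Lambda+\mathbb R\lambda)\cap T_\omega$, which has dimension at most $\tau+1$. The map $(\dot u,\dot v)\mapsto\dot uv^T+u\dot v^T$ is injective, so (10) gives $2N-2-\tau\le\tau+1$. This forces $\tau\ge N-1$, contrary to $\tau\le2h-1$. ∎

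### C.2 Following the measurements

Fix the random seed. We may discard redundant measurements and orthonormalize the others.

We may also append measurements until there are exactly $M=L+h^2$ on every run, while keeping the hypothesis. To do so, first enlarge their span until it projects onto $\mathbb R^L$, without enlarging its intersection with $\mathbb M$. Then add vectors from $\mathbb M$.

For $\theta\in\mathbb R^j$, let $A_j(\theta)$ be the affine space of inputs whose first $j$ answers are $\theta$. Let $\tau_j(\omega)$ be the dimension of the intersection of $T_\omega$ with the span of the first $j$ functionals used on input $\omega$. We claim that for $0\le j\le M$,
$$\sigma_{\mathbb E}=\int_{\mathbb R^j}\sigma_{A_j(\theta)}\,d\theta,\qquad\text{and}\qquad \tau_j<2h\quad\sigma_{\mathbb E}\text{-almost everywhere}. \tag{11}$$

This is clear for $j=0$. Assume it for some $j<M$. The next functional $\lambda$ is the same for all inputs in $A_j(\theta)$. For almost every $\theta$, Lemma 9(ii) shows that the restriction in (8) removes no mass. This proves the first assertion for $j+1$.

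Next, $\tau_{j+1}\le\tau_j+1\le2h$ almost everywhere. Lemma 9(i), applied on each $A_{j+1}(\theta)$, excludes the value $2h$ almost everywhere. This completes the induction.

Repeated use of Fubini's theorem also gives
$$\mathrm{vol}_{\mathbb E}=\int_{\mathbb R^M}\mathrm{vol}_{A_M(\theta)}\,d\theta. \tag{12}$$

### C.3 Comparing singular and invertible inputs

Choose a continuous function $\varphi\ge0$ with compact support in $\{\nabla f\ne0\}$ and $\int\varphi\,d\sigma_{\mathbb E}=1$. Define
$$\mu_0=\varphi\,\sigma_{\mathbb E},\qquad \mu_\varepsilon=\varepsilon^{-1}\varphi\,\mathbf 1_{\{0<f<\varepsilon\}}\,\mathrm{vol}_{\mathbb E}.$$
These measures do not depend on the seed. The first is a probability measure on singular inputs. The second is carried by invertible inputs, and its mass tends to one as $\varepsilon\downarrow0$.

For a fixed seed, integrate (9) over the answer sequences $\theta$ on which the method says "singular". Apply (11), (12), and Fatou's lemma. Then average over the seed and apply Fatou's lemma again. If $\alpha(\omega)$ is the probability of the answer "singular" on input $\omega$, we obtain
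$$\int\alpha\,d\mu_0\le\liminf_{\varepsilon\downarrow0}\int\alpha\,d\mu_\varepsilon.$$
If the success probability is at least $\pi$ on every input, the left side is at least $\pi$ and the right side is at most $1-\pi$. Hence $\pi\le1/2$. ∎

## Appendix D. Proof of Theorem 8

Use the construction of Section 6 with $p=1$, $t=k=\lfloor n/50\rfloor$, and $\ell\le k$. The count (4) is at most $29k+15\le n$. Here $X$ is a single vector $x\in\mathbb R^k$. Put $h=\lfloor k/3\rfloor$.

### D.1 Recovering generators

Let $\mathcal K=\mathbb R^{1\times k}$ with its standard basis. Condition (5) becomes
$$Z_{jr}=-(B_jx)_r,\qquad 1\le j,r\le k. \tag{13}$$
Give $B$ independent standard Gaussian entries. By Proposition 5, the symmetry algebra is almost surely the $k$-dimensional space of fields $\xi(x,Z)$ satisfying (13).

A correct output consists of $s'=\min\{s,k\}$ such fields with linearly independent vectors $x$. For a fixed output of this form, (13) confines $B$ to an affine subspace of codimension $s'k^2$.

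Conditional on the seed and $M$ answers, $B$ has a nondegenerate Gaussian distribution on an affine subspace of codimension at most $M$. If $M<s'k^2$, the output is therefore correct with probability zero. This proves (i).

### D.2 Nonadaptive measurements

For $1\le j\le k$, let $\mathcal K$ be the hyperplane of row vectors whose $j$th entry is zero. By Proposition 5, the resulting cubic has a nonzero symmetry exactly when $B_j$ is singular. The part of the cubic that depends on $B$ is the same for every $j$.

Suppose that a nonadaptive method solves Task 1 with $M\le kh^2/10$ measurements. For each seed, they induce a space $\Lambda$ of linear functionals of $B$. This space has dimension at most $M$ and does not depend on $j$.

Let $d_j$ be the dimension of its subspace of functionals depending only on $B_j$. These subspaces form a direct sum, so $\sum_jd_j\le M$. Hence $d_j>h^2$ for at most one tenth of the indices.

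We now build a singularity test for an input $(\Gamma,\eta)$, where $\eta$ consists of $k-1$ further matrices. Choose $j$ uniformly. Put $B_j=\Gamma$, and fill the other positions from $\eta$. If $d_j\le h^2$, run the given method. Otherwise, answer arbitrarily without measuring.

This test satisfies the hypothesis of Lemma 6. It succeeds on every input with probability at least $2/3-1/10>1/2$, a contradiction. Thus $M>kh^2/10$, which proves (ii).

### D.3 Gradient evaluations

Put $\rho=\lceil h^2/k\rceil$, and let $M$ be the largest integer less than $(\rho-1)k/18$. Then $M\ge cn^2$.

We first choose linearly independent matrices $C_1,\dots,C_k\in\mathbb R^{k\times k}$ with the following property:

> $(*)$ No $\rho$-dimensional subspace of their span lies in the span of $6M$ matrices of rank at most one.

An independent tuple that violates $(*)$ is a polynomial function of four pieces of data:

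- the factors of the $6M$ matrices, using $12Mk$ parameters;
- $\rho$ linear combinations of these matrices, using $6M\rho$ parameters;
- $k-\rho$ further matrices, using $(k-\rho)k^2$ parameters;
- a change of basis, using $k^2$ parameters.

The total is at most $18Mk+k^3-(\rho-1)k^2<k^3$. So almost every tuple is independent and satisfies $(*)$.

Use the cubics of Section D.1, and take the abelian candidate group with Lie algebra
$$\mathfrak g=\{\xi(x,Z):\langle C_l,Z\rangle=0\text{ for }l=1,\dots,k\}.$$
By (13), a nonzero symmetry exists in $\mathfrak g$ exactly when the $k\times k$ matrix
$$\Gamma_{li}=\sum_{j,r}(C_l)_{jr}(B_j)_{ri}$$
is singular. The map $B\mapsto\Gamma$ is surjective, so we can complete it to linear coordinates $(\Gamma,\eta)$ for $B$.

Regard linear functionals of $B$ as tensors of order three. Only two trilinear terms of (2) involve $B$. Each linear combination of the entries of one gradient therefore induces a tensor of rank at most six. After at most $M$ gradient evaluations, every functional in the measured span has tensor rank at most $6M$.

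The functional $\langle\beta,\Gamma\rangle$ has slices $\sum_l\beta_{li}C_l$ for $i=1,\dots,k$. They span a subspace of $\operatorname{span}\{C_l\}$ with dimension $\operatorname{rank}\beta$. If this functional lies in the measured span, then its slices lie in the span of $6M$ matrices of rank at most one. By $(*)$, we have $\operatorname{rank}\beta\le\rho-1$.

A linear space of real $k\times k$ matrices, all of rank at most $\rho-1$, has dimension at most $(\rho-1)k$ (Flanders, 1962). Since $(\rho-1)k\le h^2$, every run satisfies the hypothesis of Lemma 6. Thus $M$ gradient evaluations cannot solve Task 1, which proves (iii). ∎
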